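# An Area Law for Perturbed Stein Discrepancies, and the Jump Scales that Remove Blindness

Claude

*Autonomous unpublished manuscript*

## Abstract

The perturbed kernelized Stein discrepancy test moves each observation with a mode-jumping Markov kernel before computing a Stein statistic. Its power depends sharply on a jump scale $\theta$. We ask what the perturbed discrepancy measures as $\theta$ varies. For well-separated Gaussian location mixtures, we show that the jump reproduces the Fisher divergence obtained by applying Ornstein–Uhlenbeck noise for time $-\log|1-\theta|$, although no noised score is ever evaluated. The area under the perturbed Fisher divergence, on this logarithmic axis, converges to the Kullback–Leibler divergence between the mixing weights. We then prove, for general component shapes, that a set of jump scales removes blindness uniformly over the mode locations if and only if its gaps on the same axis are bounded. Every finite grid fails. A dyadic grid needs $O(\log D)$ observations, where $D$ is the diameter of the set of modes, whereas the unperturbed test can need $e^{\Omega(D^2)}$. For Gaussian mixtures, a single jump with a random scale detects wrong weights with a sample size polynomial in the dimension and the number of modes.

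## 1 Introduction

The kernelized Stein discrepancy (KSD) compares a candidate distribution $Q$ with a target $P$ using only the score $\nabla\log p$. It therefore gives goodness-of-fit tests for unnormalised densities (Chwialkowski et al., 2016; Liu et al., 2016). The score, however, says very little about the relative masses of distant modes (Gorham et al., 2019; Wenliang & Kanagawa, 2020). If two Gaussian modes lie at distance $D$ and the sample misses one of them, the KSD test has trivial power with $o(e^{D^2/64})$ observations (Liu et al., 2023, Thm. 3.4).

Liu et al. (2023) respond by first moving the sample with a $P$-invariant Metropolis kernel $\mathcal K_\theta$, which proposes jumps of $\theta$ times the vector between two modes. This works well in their experiments, but its dependence on $\theta$ is curious. The exact jump $\theta=1$ creates almost no signal, while nearby values create a great deal. They therefore sum or optimise over 51 equally spaced values in $[0.5,1.5]$. They prove consistency for a fixed target, a property that the unperturbed test also has.

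We study the whole curve traced by the perturbed discrepancy as $\theta$ varies. Does the total signal in this curve fade as the modes separate, or does it only move to other values of $\theta$? We show that it is conserved, compute it, and determine where it goes.

**Contributions.** First, we identify the perturbation of a Gaussian mixture with Ornstein–Uhlenbeck noising, with a dimension-free error bound (Theorem 3.1). This gives the area law (Theorem 3.2). Second, we characterise the sets of jump scales that work uniformly over mode locations (Theorem 4.1). The components may have different, non-Gaussian shapes, and the alternatives are nonparametric. To our knowledge, the resulting Corollary 4.3 is the first power guarantee for a kernel Stein test that is uniform in the locations and weights of the modes. We also show that rescaling the jump by the correct Hessians can make it blind at every $\theta$ (Proposition 4.4). Third, we give a single one-step kernel with an explicit polynomial guarantee (Theorem 5.1).

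**Outline.** Section 2 recalls the test. Section 3 states the area law, and Sections 4 and 5 use it to guide the choice of jump scales. Earlier work is compared in Section 6 and limitations are listed in Section 7. All proofs are in the appendices.

**Notation.** Distributions on $\mathbb R^d$ are written in upper case and their densities in lower case. The standard Gaussian density is $\varphi$, and $FP$ is the measure with density $Fp$. The Fisher divergence is $\mathbb I(Q,P)=\mathbb E_Q|\nabla\log(q/p)|^2$. The bounded Lipschitz distance $d_{\rm BL}(Q,P)$ is the supremum of $\mathbb E_Qh-\mathbb E_Ph$ over 1-Lipschitz $h$ with $|h|\le1$.

## 2 Perturbed Kernelized Stein Discrepancy Test

We use the inverse multiquadric kernel $k(x,y)=(1+|x-y|^2/\lambda)^{-1/2}$, with a fixed bandwidth $\lambda>0$ and reproducing kernel Hilbert space $\mathcal H$. Define
$$\zeta_P(x)=\nabla\log p(x)\,k(x,\cdot)+\nabla_xk(x,\cdot)\in\mathcal H^d,$$
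so that $\|\zeta_P(x)\|^2=|\nabla\log p(x)|^2+d/\lambda$. The KSD, in squared form, is $\mathbb D(Q,P)=\|\mathbb E_Q\zeta_P\|^2$. For bounded $F$,
$$\mathbb E_{FP}\,\zeta_P=\int F(x)\,\nabla_x\big(p(x)k(x,\cdot)\big)\,dx. \tag{1}$$
Suppose $p=\sum_mp_m$, where each $p_m\ge0$ and its gradient are integrable. Since $\int\nabla_x(p_mk)\,dx=0$, for any constants $c_m$ we have
$$\mathbb D(FP,P)^{1/2}\le\sum_m\int|F-c_m|\,\big(|\nabla p_m|+\sqrt{d/\lambda}\;p_m\big). \tag{2}$$

Let $\mu_1,\dots,\mu_M$ be the mode locations, with $M\ge2$ and $D=\max_{i,j}|\mu_i-\mu_j|$. The kernel $\mathcal K_\theta$ draws each ordered pair $i\ne j$ with probability $\gamma=1/(M(M-1))$ and sets $v=\mu_j-\mu_i$. It then moves from $x$ to $x+\theta v$ with probability $\alpha_v(x)=\min\{1,p(x+\theta v)/p(x)\}$. On functions,
$$\mathcal K_\theta F(x)=F(x)+\mathbb E_v\big[\alpha_v(x)\,(F(x+\theta v)-F(x))\big]. \tag{3}$$
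This is the kernel of Liu et al. (2023, Sec. 5.1) with equal scaling matrices. Unequal matrices are treated in Section 4.3. By reversibility, $T$ steps take $FP$ to $(\mathcal K_\theta^TF)P$. In particular, a bound $q\le Bp$ is preserved.

For a set $\mathcal S$ of $S$ kernels that preserve $P$ and include the identity, the summed discrepancy (spKSD) is
$$\mathbb D(Q,P;\mathcal S)=\sum_{\mathcal K\in\mathcal S}\mathbb D(\mathcal KQ,P).$$
Given an i.i.d. sample $x_1,\dots,x_n$ from $Q$, draw $x_i^{\mathcal K}\sim\mathcal K(x_i,\cdot)$ and put $Z_i=(\zeta_P(x_i^{\mathcal K}))_{\mathcal K\in\mathcal S}$. The spKSD test rejects when
$$\hat{\mathbb D}=\frac1{n(n-1)}\sum_{i\ne j}\langle Z_i,Z_j\rangle\ \ge\ \tau.$$
Here $\tau$ is the $(1-\alpha)$-quantile of the bootstrap values $n^{-2}\sum_{i\ne j}(W_i-1)(W_j-1)\langle Z_i,Z_j\rangle$, with $W\sim{\rm Mult}(n;1/n,\dots,1/n)$.

## 3 An Area Law for the Jump Scale

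In this section $P=\sum_m\pi_m\mathcal N(\mu_m,I_d)$ and $Q=\sum_mw_m\mathcal N(\mu_m,I_d)$, with distinct means and positive weights. Put
$$P_s=\sum_m\pi_m\mathcal N(s\mu_m,I_d),\qquad Q_s=\sum_mw_m\mathcal N(s\mu_m,I_d).$$
For $0<s\le1$, these are the laws at time $\log(1/s)$ of the Ornstein–Uhlenbeck process $dX_t=-X_t\,dt+\sqrt2\,dB_t$ started from $P$ and $Q$.

Let $\Gamma$ be the smallest non-zero value of $|\mu_m+\mu_j-\mu_i-\mu_l|$ over all indices. Thus a jump with $\theta=1$ from a mode either hits a mode or misses all of them by at least $\Gamma$. Exact coincidences, as among the corners of a cube, are allowed. We have $\Gamma\le\min_{i\ne j}|\mu_i-\mu_j|$, and $\Gamma=D$ when $M=2$.

**Theorem 3.1 (Jumping reproduces noising).** *Suppose $\Gamma\ge1$. There is a constant $C$, depending only on $\pi$ and $w$, such that for all $T\ge1$ and $|s|\le\Gamma/(2D)$,*
$$\Big|\,\mathbb I(\mathcal K_{1-s}^TQ,P)^{1/2}-\mathbb I(Q_s,P_s)^{1/2}\Big|\le CD\big(Te^{-\gamma T}+T^2e^{-\Gamma^2/96}\big).$$

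The proof (Appendix A) rests on a conserved quantity. If $x$ belongs to mode $m$, a jump to another mode leaves $z=x-\theta\mu_m$ unchanged. The chain forgets the label $m$ and remembers $z$. Within mode $m$, the law of $z$ is $\mathcal N((1-\theta)\mu_m,I_d)$. So each mode ends up carrying a copy of the noised likelihood ratio $q_s/p_s$, while the target itself stays fixed.

Combining this with de Bruijn's identity gives the total signal (Appendix B).

**Theorem 3.2 (Area law).** *Replace each $\mu_m$ by $R\mu_m$. Let $T=T_R$ satisfy $T_R/\log R\to\infty$ and $\log T_R=o(R^2)$. Then*
$$\lim_{R\to\infty}\int_{1-\Gamma/(2D)}^{1-R^{-2}}\mathbb I(\mathcal K_\theta^TQ,P)\,\frac{d\theta}{1-\theta}=\sum_{m=1}^Mw_m\log\frac{w_m}{\pi_m}.$$

The ratio $\Gamma/D$ does not change with $R$. The limit depends neither on the dimension nor on the arrangement of the modes. It is also the limit of ${\rm KL}(Q\|P)$, so the curve recovers all of the divergence that the unperturbed score loses.

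*Remark 3.3.* For two modes, $\mathbb I(Q_s,P_s)$ is a function of $|s|D$ that vanishes at zero and at infinity. The dip at $\theta=1$ corresponds to infinite noise, which makes $Q$ and $P$ equal. The area concentrates where $|1-\theta|$ is of order $1/D$, so it eventually slips between the points of any fixed finite grid.

## 4 Choosing the Set of Jump Scales

### 4.1 A Necessary and Sufficient Condition

The area law suggests spacing the scales evenly in $\log|1-\theta|$. Call $\Theta\subset[1/2,3/2]$ *geometrically dense* if there are $\sigma>1$ and $t_0>0$ such that, for each $0<t\le t_0$, some $\theta\in\Theta$ satisfies $t\le|1-\theta|\le\sigma t$. The dyadic grid $\{1-2^{-j}:j\ge1\}$ is an example.

This is exactly the condition required by the KSD, and not only for Gaussian targets. Let $\mathcal R$ be a set of positive $C^1$ probability densities that vanish at infinity. Assume that $\mathcal R$ is compact in the norm
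$$\|\rho\|_*=\|\rho\|_\infty+\|\rho\|_1+\|\nabla\rho\|_1.$$
An *$\mathcal R$-mixture* is a density $p=\sum_{m=1}^M\pi_m\rho_m(\cdot-\mu_m)$ with $\rho_m\in\mathcal R$. The probability vector $\pi$ and the locations $\mu_m$ are unrestricted.

Any finite set of Gaussian and Student $t$ densities is admissible as $\mathcal R$. So is the set of all densities $e^{-V}$ for which $V$ has a given strong convexity constant, $\nabla V$ has a given Lipschitz constant, and the minimiser of $V$ lies in a given ball. The second example shows that the modes need only be known up to a bounded error.

**Theorem 4.1 (Which scales remove blindness).** *Fix $\mathcal R$, $T\ge1$ and a non-empty $\Theta\subset[1/2,3/2]$.*

*(i) Suppose $\Theta$ is geometrically dense. For all $M\ge2$, $B\ge1$ and $\epsilon>0$ there are $c>0$ and $H<\infty$ with the following property. If $P$ is an $\mathcal R$-mixture with $M$ components, $q\le Bp$ and $d_{\rm BL}(Q,P)\ge\epsilon$, then either $\mathbb D(Q,P)\ge c$, or*
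$$\mathbb D(\mathcal K_\theta^TQ,P)\ge c$$
*for some $\theta\in\Theta$ that satisfies $1\le|1-\theta|\,|\mu_i-\mu_j|\le H$ for some $i,j$.*

*(ii) Suppose $\Theta$ is not geometrically dense. For every $\rho\in\mathcal R$ there are $v_n\in\mathbb R^d$ such that $q=\rho$ and $p_n=\frac12\rho+\frac12\rho(\cdot-v_n)$ satisfy*
$$d_{\rm BL}(Q,P_n)\to1,\qquad \mathbb D(Q,P_n)+\sup_{\theta\in\Theta}\mathbb D(\mathcal K_\theta^TQ,P_n)\to0.$$

The proof is in Appendix C. Part (i) needs no separation, no lower bound on the weights and no condition like the one on $\Gamma$. A single step is enough. The alternative may drop modes, reweight them or distort them. The main difficulty is that a jump designed for one pair of modes can accidentally connect another pair. A maximum principle prevents these contributions from cancelling, and a counting argument finds a scale at which they cannot mask the signal.

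### 4.2 Test Power

The following elementary bound (Appendix D) converts discrepancy into power.

**Lemma 4.2.** *Suppose $q\le Bp$, $\mathbb E_P|\nabla\log p|^2\le J$ and $n\ge2$. The spKSD test fails to reject with probability at most*
$$\frac{20\,SB\,(J+d/\lambda)}{\alpha\,n\,\mathbb D(Q,P;\mathcal S)}.$$
*The same bound holds for the deterministic threshold $\tau=S(J+d/\lambda)/(\alpha(n-1))$, which has level at most $\alpha$ for every $n$.*

**Corollary 4.3.** *Assume also that $\sup_{\rho\in\mathcal R}\int|\nabla\rho|^2/\rho<\infty$. Let $\mathcal S$ consist of the identity and the kernels $\mathcal K^T_{1-2^{-j}}$ with $1\le j\le\log_2D$. For all $P$ and $Q$ as in Theorem 4.1(i), the power is at least*
$$1-\frac{C\log(2+D)}{\alpha n},$$
*where $C$ depends only on $\mathcal R,M,T,B,\epsilon$ and $\lambda$. If one keeps only the scales that satisfy the condition involving $H$, the factor $\log(2+D)$ can be removed.*

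Indeed, Fisher information is convex, so one value of $J$ serves all $\mathcal R$-mixtures. Theorem 4.1(i) gives $\mathbb D(Q,P;\mathcal S)\ge c$. The full set has $S=O(\log(2+D))$, and the pruned set has $S\le1+M^2(1+\log_2H)$.

### 4.3 Rescaling by the Hessians

For modes with inverse Hessians $A_m$, Liu et al. (2023) use the proposal $x\mapsto A_j^{1/2}A_i^{-1/2}(x-\theta\mu_i)+\theta\mu_j$, with its Jacobian in the acceptance ratio. The conserved quantity is then $z=A_m^{-1/2}(x-\theta\mu_m)$. For a Gaussian component, its law is $\mathcal N((1-\theta)A_m^{-1/2}\mu_m,I_d)$. Two modes with the same value of $A_m^{-1/2}\mu_m$ are therefore superposed exactly at every scale.

**Proposition 4.4.** *Let $P=\frac12\mathcal N(R,1)+\frac12\mathcal N(2R,4)$ and $Q=\mathcal N(R,1)$. Let $\tilde{\mathcal K}_\theta$ be the rescaled kernel with $(\mu_1,\mu_2)=(R,2R)$ and $(A_1,A_2)=(1,4)$. Then*
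$$\sup_{\theta>0,\;T\ge0}\mathbb D(\tilde{\mathcal K}_\theta^TQ,P)\to0\qquad(R\to\infty).$$

The proof is in Appendix E. Corollary 4.3 applies to this same pair. Here, ignoring the Hessians succeeds where using them fails.

## 5 A Single Transition Kernel with Polynomial Guarantees

The constant in Theorem 4.1 comes from compactness. For Gaussian mixtures with wrong weights we can be explicit, and we can replace the grid by one kernel.

Let $P$ and $Q$ be as in Section 3, now allowing $w_m=0$. Put
$$\kappa=\frac{\max_m\pi_m}{\min_m\pi_m},\qquad \chi=\frac{e\,\kappa D}{\min_{i\ne j}|\mu_i-\mu_j|}.$$
Neither changes when the means are dilated. Given $\Lambda>0$, let $\bar{\mathcal K}$ draw $U$ from the density $2u$ on $[0,1]$ and take one step of $\mathcal K_\theta$ with
$$\theta=1-e^{\Lambda U}/D.$$
As a mixture of $P$-reversible kernels, $\bar{\mathcal K}$ is $P$-reversible.

**Theorem 5.1.** *There are absolute constants $c,C_0>0$ such that the following holds for $\lambda\ge d$ and $\Lambda\ge C_0\log\chi$. If each $\mu_m$ is replaced by $R\mu_m$, and hence $D$ by $RD$, then*
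$$\liminf_{R\to\infty}\mathbb D(\bar{\mathcal K}Q,P)\ge\frac{c\,\|w-\pi\|_1^2}{\kappa^2M^4\,\lambda d\,\Lambda^6}.$$

Take $\lambda=d$ and $\mathcal S=\{{\rm id},\bar{\mathcal K}\}$, and apply Lemma 4.2 with $B=\kappa M$ and $J=d$. For all large $R$, the test has power at least $0.9$ once
$$n\ge\frac{C\,\kappa^3M^5d^3\Lambda^6}{\alpha\,\|w-\pi\|_1^2},$$
where $C$ is absolute. This test uses one proposal per observation, two Stein statistics and no held-out data. We have not optimised the exponents.

The proof (Appendix F) uses a reflection argument. It shows that all pairs of modes contribute with the same sign, because the density of $U$ is increasing.

## 6 Related Work

**Perturbed Stein tests.** The closest work is Liu et al. (2023), whose kernel adapts the deterministic jumps of Pompe et al. (2020). They compute the limit $T\to\infty$ for two modes and observe the dip at $\theta=1$. They list the effect of the grid as a topic for future work. They also set Gaussian noising aside because its score is intractable. Theorem 3.1 shows that, on Gaussian mixtures, their kernel achieves it implicitly. At $\theta=1$, our map $x\mapsto z$ is essentially the Warp-U transformation used in bridge sampling (Wang et al., 2022).

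**Noised score matching.** Geometric noise levels were used by Song & Ermon (2019). Koehler et al. (2023) relate the inefficiency of score matching to poor isoperimetry. Qin & Risteski (2024) prove that annealing gives Gaussian mixtures a sample complexity polynomial in the dimension and diameter. Dennehy et al. (2026) bound the sensitivity of the diffusion loss to the weights of a bimodal mixture. These results concern estimation and use the scores of noised densities, whereas our tests evaluate only the original unnormalised density and its score. The relative de Bruijn identity used in Appendix B is known (Lyu, 2009; Verdú, 2010). Our contribution there is its link to a Metropolis kernel that leaves the target fixed.

**Other guarantees and remedies.** Convergence control (Gorham & Mackey, 2017; Barp et al., 2024) and separation rates (Schrab et al., 2022; Hagrass et al., 2024) are available for the KSD, with constants or classes of alternatives that depend on the target. Zhang et al. (2022) and Bénard et al. (2023) address blindness in density estimation and in thinning, respectively. The splitting into clusters in Appendix C follows the idea of concentration compactness (Lions, 1984).

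## 7 Discussion and Conclusion

The jump scale of the perturbed Stein test acts as a noise level. As the modes of a Gaussian mixture separate, the evidence about their weights moves towards $\theta=1$ and its total stays equal to the Kullback–Leibler divergence. For general mixtures, a set of scales keeps hold of this evidence exactly when it is geometrically dense.

### 7.1 Limitations and Future Work

The area law concerns the Fisher divergence, Gaussian components of common covariance and positive weights. For the KSD we prove inequalities only. Theorem 4.1 assumes a bounded likelihood ratio and approximate knowledge of the modes, and its constants are not explicit. Theorem 5.1 is asymptotic in the separation.

Our positive results use a fixed bandwidth and do not cover the median heuristic. The negative results hold for any bandwidths bounded away from zero. We have not run experiments. A natural next step is an explicit version of Theorem 4.1 for log-concave components in high dimension.

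## References

Barp, A., Simon-Gabriel, C.-J., Girolami, M., and Mackey, L. Targeted separation and convergence with kernel discrepancies. *JMLR*, 2024.

Bénard, C., Staber, B., and Da Veiga, S. Kernel Stein discrepancy thinning: a theoretical perspective of pathologies and a practical fix with regularization. *NeurIPS*, 2023.

Chwialkowski, K., Strathmann, H., and Gretton, A. A kernel test of goodness of fit. *ICML*, 2016.

Dennehy, A., Muthukumar, R., Willett, R., and Chandramoorthy, N. Diffusion models recover accurate mixture weights despite score function insensitivity. arXiv:2607.15485, 2026.

Gorham, J. and Mackey, L. Measuring sample quality with kernels. *ICML*, 2017.

Gorham, J., Duncan, A. B., Vollmer, S. J., and Mackey, L. Measuring sample quality with diffusions. *Ann. Appl. Probab.*, 2019.

Hagrass, O., Sriperumbudur, B., and Balasubramanian, K. Minimax optimal goodness-of-fit testing with kernel Stein discrepancy. arXiv:2404.08278, 2024.

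Koehler, F., Heckett, A., and Risteski, A. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.

Lions, P.-L. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. *Ann. Inst. H. Poincaré C*, 1984.

Liu, Q., Lee, J., and Jordan, M. A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*, 2016.

Liu, X., Duncan, A. B., and Gandy, A. Using perturbation to improve goodness-of-fit tests based on kernelized Stein discrepancy. *ICML*, 2023. arXiv:2304.14762.

Lyu, S. Interpretation and generalization of score matching. *UAI*, 2009.

Pompe, E., Holmes, C., and Łatuszyński, K. A framework for adaptive MCMC targeting multimodal distributions. *Ann. Statist.*, 2020.

Qin, Y. and Risteski, A. Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. *COLT*, 2024. arXiv:2306.09332.

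Schrab, A., Guedj, B., and Gretton, A. KSD aggregated goodness-of-fit test. *NeurIPS*, 2022.

Song, Y. and Ermon, S. Generative modeling by estimating gradients of the data distribution. *NeurIPS*, 2019.

Verdú, S. Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory*, 2010.

Wang, L., Jones, D. E., and Meng, X.-L. Warp bridge sampling: the next generation. *JASA*, 2022.

Wenliang, L. K. and Kanagawa, H. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.

Zhang, M., Key, O., Hayes, P., Barber, D., Paige, B., and Briol, F.-X. Towards healing the blindness of score matching. arXiv:2209.07396, 2022.

## A Proof of Theorem 3.1

Write $\theta=1-s$, $\mathcal K=\mathcal K_\theta$, $p_m=\pi_m\varphi(\cdot-\mu_m)$, $f=q/p$, $F_j=\mathcal K^jf$ and $\hat f(m)=w_m/\pi_m$. Put $\eta=e^{-\Gamma^2/48}$. Note that $D\ge1$ and $|s|\le1/2$. Constants $C$ depend only on $\pi$ and $w$. Identities involving gradients of Lipschitz functions hold almost everywhere.

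The score of a Gaussian location mixture is $-x$ plus a point of the convex hull of the means. Hence $|\nabla\log f|\le D$ and $|\nabla\alpha_v|\le3D$. Each $F_j$ takes values in $[\min\hat f,\max\hat f]$. Differentiating (3) gives
$$\nabla\mathcal KF=\mathcal K\nabla F+\mathbb E_v\big[\nabla\alpha_v\,(F(\cdot+\theta v)-F)\big], \tag{4}$$
so $|\nabla F_j|\le C(j+1)D$ by induction.

### A.1 A Labelled Chain

Give $\{1,\dots,M\}\times\mathbb R^d$ the law $\hat P(m,dx)=p_m(x)\,dx$, and let $\|\cdot\|$ be the norm of $L^2(\hat P)$. Functions of $x$ are regarded as functions of $(m,x)$.

If $\mu_m+v=\mu_l$ for some $l$, put $y_v(m,x)=p_l(x+\theta v)/p_m(x)$. Otherwise put $y_v=0$. Let $\hat{\mathcal K}$ draw $v$ as before and move from $(m,x)$ to $(l,x+\theta v)$ with probability $\hat\alpha_v=\min(1,y_v)$. The law of $v$ is symmetric, so $\hat{\mathcal K}$ is $\hat P$-reversible and contracts $\|\cdot\|$.

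With $\xi=x-\mu_m$, whenever $y_v\neq0$ we have
$$\log y_v=\log(\pi_l/\pi_m)+s\,v\cdot\xi-s^2|v|^2/2. \tag{5}$$
Thus $|\nabla\hat\alpha_v|\le D\hat\alpha_v$. In the analogue of (4) for $\hat{\mathcal K}F$, the last term is therefore at most $D(\hat{\mathcal K}|F|+|F|)$ in norm. This gives
$$\|\nabla\hat{\mathcal K}F\|\le\|\nabla F\|+2D\|F\|. \tag{6}$$

**Lemma A.1.** *If $E=\alpha_v-\hat\alpha_v$ or $E=f-\hat f$, then $\|E\|\le C\sqrt\eta$ and $\|\nabla E\|\le CD\sqrt\eta$.*

*Proof.* We always have $|E|\le C$ and $|\nabla E|\le CD$. We may therefore assume $\eta':=\eta/\min_m\pi_m\le1/2$. Fix $m$, so that $\xi$ is standard Gaussian, and write
$$Y:=\frac{p(x+\theta v)}{p(x)}=\frac{y_v+e_2}{1+e_1},\qquad e_1=\sum_{i\ne m}\frac{p_i(x)}{p_m(x)},\qquad e_2=\sum_{i:\,\mu_i\ne\mu_m+v}\frac{p_i(x+\theta v)}{p_m(x)}.$$
Each summand equals $(\pi_i/\pi_m)e^{b\cdot\xi-|b|^2/2}$, with $b=\mu_i-\mu_m$ or $b=\mu_i-\mu_m-v+sv$. In both cases $\Gamma/2\le|b|\le3D$. Markov's inequality, applied to the square root, gives
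$$\Pr\big(e^{b\cdot\xi-|b|^2/2}>\eta\big)\le\eta^{-1/2}e^{-|b|^2/8}\le\eta.$$
So, outside an event of probability $2M\eta$, we have $e_1,e_2\le\eta'$ and $|\nabla e_1|,|\nabla e_2|\le3D\eta'$. The exceptional event contributes at most $C\eta$ and $CD^2\eta$ to the two squared norms. We work outside it.

The claim for $f-\hat f$ follows from
$$f-\hat f(m)=(1+e_1)^{-1}\sum_{i\ne m}(\hat f(i)-\hat f(m))\,p_i/p_m.$$

Now take $E=\alpha_v-\hat\alpha_v$. If $y_v>1+\eta'$, then $Y>1$, and $E$ and $\nabla E$ vanish. Otherwise $|Y-y_v|\le C\eta$ and $|\nabla Y-\nabla y_v|\le CD\eta$, which gives $|E|\le C\eta$. If $y_v<1-\eta'$, then also $Y<1$, so $|\nabla E|\le CD\eta$.

There remains the strip $|y_v-1|\le\eta'$, where $|\nabla E|\le2a+CD\eta$ with $a=|s||v|\le D$. If $a>0$, then (5) shows that the strip has probability at most $C\eta/a$. Its contribution to $\|\nabla E\|^2$ is at most $Ca\eta+CD^2\eta^2\le CD^2\eta$. ∎

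Let $E_j=F_j-\hat{\mathcal K}^j\hat f$. Then
$$E_{j+1}=\hat{\mathcal K}E_j+\mathbb E_v\big[(\alpha_v-\hat\alpha_v)(F_j(\cdot+\theta v)-F_j)\big].$$
By Lemma A.1, the last term has norm at most $C\sqrt\eta$, and its gradient has norm at most $C(j+1)D\sqrt\eta$. Induction using (6) yields
$$\|E_T\|\le CT\sqrt\eta,\qquad\|\nabla E_T\|\le CT^2D\sqrt\eta. \tag{7}$$

### A.2 Forgetting the Label

Change variables to $(m,z)$, where $z=x-\theta\mu_m$. Under $\hat P$, the variable $z$ has law $P_s$. Given $z$, the label has probabilities $r_m(z)\propto\pi_m\varphi(z-s\mu_m)$, and $|\nabla r_m|\le D$. The chain $\hat{\mathcal K}$ fixes $z$. It updates the label by a Metropolis matrix $\Pi(z)$ with invariant law $r(z)$, whose entries are $D$-Lipschitz.

Let $l$ maximise $r_l(z)$. We claim that $\Pi_{ml}\ge\gamma$ for every $m$. For $m\ne l$, the proposal $\mu_l-\mu_m$ is always accepted. For $m=l$, take a proposal with $|v|=D$. The points $\mu_l\pm v$ are $2D$ apart, so one of them is not a mean, and that proposal is rejected. This proves the claim. It follows that $\Pi$ contracts the oscillation of a vector (its maximum minus its minimum) by the factor $1-\gamma$.

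Put $G=dQ_s/dP_s=\sum_mr_m\hat f(m)$ and $h_j=\Pi^j\hat f-G$. Then $h_{j+1}=\Pi h_j$ and $\sum_mr_mh_j(m)=0$, so $|h_j|\le C(1-\gamma)^j$. For a derivative $\partial$ in any unit direction,
$$\partial h_{j+1}=\Pi\,\partial h_j+(\partial\Pi)h_j.$$
The vector $\partial h_0$ is constant in $m$, so $\partial h_T$ has oscillation at most $CDT(1-\gamma)^T$. Its $r$-average is $-\sum_m(\partial r_m)h_T(m)$. Hence
$$|h_T|\le Ce^{-\gamma T},\qquad|\nabla h_T|\le CDTe^{-\gamma T}. \tag{8}$$

Finally, $\mathbb I(\mathcal K^TQ,P)^{1/2}=\|\nabla F_T/\sqrt{F_T}\|$ and $\mathbb I(Q_s,P_s)^{1/2}=\|\nabla G/\sqrt G\|$. Both $F_T$ and $G$ are at least $\min\hat f>0$, and $|\nabla G|\le CD$. The two norms therefore differ by at most
$$C\|\nabla(F_T-G)\|+CD\|F_T-G\|.$$
Since $F_T-G=E_T+h_T$, the bounds (7) and (8) complete the proof. ∎

## B Proof of Theorem 3.2

Let $P_t$ and $Q_t$ refer to the undilated means, and put $\mathcal E(t)={\rm KL}(Q_t\|P_t)$. Direct differentiation gives
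$$\partial_tp_t=-{\rm div}\big(p_t\,(z+\nabla\log p_t)/t\big),$$
and the same holds for $q_t$. The function $\log(q_t/p_t)$ and its gradient are bounded, so we may integrate by parts. This gives de Bruijn's identity
$$\mathcal E'(t)=\frac1t\int q_t\,(\nabla\log q_t-\nabla\log p_t)\cdot\nabla\log\frac{q_t}{p_t}=\frac{\mathbb I(Q_t,P_t)}t.$$
For standard Gaussian $\xi$, we have $\mathcal E(t)=\sum_mw_m\mathbb E\log(q_t/p_t)(t\mu_m+\xi)$. Bounded convergence gives $\mathcal E(0+)=0$ and $\mathcal E(\infty)=\sum_mw_m\log(w_m/\pi_m)$. With $s_1=\Gamma/(2D)$,
$$\int_{R^{-2}}^{s_1}\mathbb I(Q_{Rs},P_{Rs})\,\frac{ds}s=\mathcal E(Rs_1)-\mathcal E(1/R)\to\mathcal E(\infty).$$
For the dilated means and the stated $T_R$, the error in Theorem 3.1 is $o(1/R)$, uniformly in $s$. The interval has $ds/s$-measure $O(\log R)$. The triangle inequality in $L^2(ds/s)$ finishes the proof. ∎

## C Proof of Theorem 4.1

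### C.1 Splitting into Clusters

Suppose (i) fails. Then there are $\mathcal R$-mixtures $P_n$, with locations $\mu_{m,n}$, and alternatives $Q_n=f_nP_n$ such that

- $0\le f_n\le B$, $d_{\rm BL}(Q_n,P_n)\ge\epsilon$ and $\mathbb D(Q_n,P_n)<1/n$;
- $\mathbb D(\mathcal K_\theta^TQ_n,P_n)<1/n$ whenever $\theta\in\Theta$ and $1\le|1-\theta||\mu_{i,n}-\mu_{j,n}|\le n$ for some $i,j$.

We pass to subsequences without relabelling. We may assume that the weights and shapes converge, and that each $\mu_{i,n}-\mu_{j,n}$ either converges or tends to infinity in norm. Among the indices with positive limiting weight, group those whose differences converge. Let $\mathcal C$ contain one index from each group. Then
$$\Big\|p_n-\sum_{j\in\mathcal C}p^j(\cdot-\mu_{j,n})\Big\|_*\to0, \tag{9}$$
where each $p^j$ is a finite positive combination of translates of members of $\mathcal R$. In particular, $p_n(\mu_{j,n}+\cdot)\to p^j$ locally uniformly.

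Put $\omega(r)=\sum_{j\in\mathcal C}\sup_{|\xi|\ge r}p^j(\xi)$, which tends to zero as $r\to\infty$. By (9), uniformly in $x$,
$$p_n(x)\le\omega(r)+o(1)\quad\text{if }\min_{j\in\mathcal C}|x-\mu_{j,n}|\ge r. \tag{10}$$

For uniformly bounded functions $F_n$, a *local limit at $j$* is a weak-$*$ limit in $L^\infty$ of $F_n(\mu_{j,n}+\cdot)$ along a subsequence. Every subsequence has such a limit.

**Lemma C.1.** *If $0\le F_n\le B$ and $\mathbb D(F_nP_n,P_n)\to0$, then every local limit of $F_n$ is constant.*

*Proof.* Let $F$ be a local limit at $j$. Evaluate (1) at the point $\mu_{j,n}+y$. Since $k(x,x)=1$, the result has norm at most $\mathbb D(F_nP_n,P_n)^{1/2}$. Both $k(\cdot,y)$ and its gradient are bounded and vanish at infinity, so the other clusters in (9) contribute $o(1)$. Hence
$$\int F(x)\,\nabla_x\big(p^j(x)k(x,y)\big)\,dx=0\quad\text{for all }y.$$
The kernel is a smooth scale mixture of Gaussian kernels. Thus $k(x,y)=\int e^{iu\cdot(x-y)}\Omega(du)$, where $\Omega$ has full support and a finite second moment. By uniqueness of Fourier transforms, the continuous function
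$$u\mapsto\int e^{iu\cdot x}F\,(\nabla p^j+iu\,p^j)\,dx$$
vanishes. This says that $\nabla(Fp^j)=F\nabla p^j$ in the sense of distributions. As $p^j$ is positive and $C^1$, we get $\nabla F=0$. ∎

**Lemma C.2.** *If all local limits of a uniformly bounded sequence $E_n$ vanish, then so do those of $\mathcal K_{\theta_n}E_n$, for any sequence $\theta_n$.*

*Proof.* Fix $j\in\mathcal C$ and one of the $M(M-1)$ proposals $v_n$ in (3). Put $y_n=\mu_{j,n}+\theta_nv_n$. Any subsequence has a further subsequence on which one of two cases holds.

In the first, $|y_n-\mu_{l,n}|\to\infty$ for all $l\in\mathcal C$. Then $\alpha_{v_n}(\mu_{j,n}+\cdot)\to0$ pointwise, by (10).

In the second, $y_n-\mu_{l,n}\to b$ for some $l\in\mathcal C$. Then $\alpha_{v_n}(\mu_{j,n}+\cdot)$ converges pointwise to $\min\{1,p^l(\cdot+b)/p^j\}$. Also $E_n(y_n+\cdot)\to0$ weak-$*$, by continuity of translation in $L^1$.

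A bounded, pointwise convergent sequence times a weak-$*$ null sequence is weak-$*$ null. So in both cases the corresponding term of (3) has limit zero. ∎

By Lemma C.1, we may assume that $f_n(\mu_{j,n}+\cdot)$ converges weak-$*$ to a constant $f^j$ for each $j\in\mathcal C$.

These constants are not all equal. If they were, then $\int f_np_n=1$ and (9) would force them to equal one. The set $\{hp^j:|h|\le1,\ h\text{ 1-Lipschitz}\}$ is compact in $L^1$, and bounded weak-$*$ convergence is uniform on compact sets. We would get $d_{\rm BL}(Q_n,P_n)\to0$, contrary to assumption.

Choose $m\in\mathcal C$ with $f^m$ maximal, and call $j\in\mathcal C$ *low* if $f^j<f^m$. Along a subsequence, the same low index $l$ minimises $|\mu_{j,n}-\mu_{m,n}|$ for all $n$. Put $v_n=\mu_{l,n}-\mu_{m,n}$, so that $|v_n|\to\infty$.

### C.2 Finding a Good Scale

Set
$$N=M^{2T},\qquad\delta=(\gamma/2)^T(f^m-f^l),\qquad\underline p=\min_{j\in\mathcal C}\min_{|\xi|\le1}p^j(\xi)>0.$$
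Fix $r\ge2$ so large that $\omega(r-1)\le\underline p/4$ and $BN\omega(r-1)\le\delta\underline p/2$.

Let $\mathcal U_n$ be the set of sums of at most $T$ proposal vectors, including the empty sum. It has at most $N$ elements, and $\mathcal K_\theta^T(x,\cdot)$ is supported on $x+\theta\,\mathcal U_n$. Call $\theta\in\Theta$ *bad* for a pair $(u,j)$, with $u\in\mathcal U_n$ and $j$ low, if
$$|\mu_{m,n}+\theta u-\mu_{j,n}|<r.$$
In that case $|u|\ge\frac23(|v_n|-r)\ge|v_n|/2$ for large $n$, by the choice of $l$. Two values that are bad for the same pair therefore differ by less than $4r/|v_n|$.

For $0\le i\le NM$, let $t_i=5r(2\sigma)^i/|v_n|$. For large $n$, geometric density supplies $NM+1$ elements of $\Theta$, one with $|1-\theta|\in[t_i,\sigma t_i]$ for each $i$. Any two differ by at least $5r/|v_n|$. There are at most $NM$ pairs $(u,j)$, so one of these elements, say $\theta_n$, is bad for no pair.

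The vector $b_n=(1-\theta_n)v_n$ satisfies $5r\le|b_n|\le5r\sigma(2\sigma)^{NM}$. We may assume $b_n\to b$. By the assumption at the start of C.1,
$$\mathbb D(\mathcal K_{\theta_n}^TQ_n,P_n)\to0. \tag{11}$$

### C.3 The Contradiction

Let $\bar f_n(x)=f^j$, where $j\in\mathcal C$ minimises $|x-\mu_{j,n}|$, with ties broken by index. Define
$$G_n=\mathcal K_{\theta_n}^T(f^m-\bar f_n)=f^m-\mathcal K_{\theta_n}^Tf_n+\mathcal K_{\theta_n}^T(f_n-\bar f_n).$$
By (11) and Lemma C.1, the local limits of $\mathcal K_{\theta_n}^Tf_n$ are constant. By Lemma C.2, applied $T$ times, those of the last term vanish. So every local limit of $G_n$ at $m$ is constant. We now evaluate $G_n$ in two places, using $0\le f^m-\bar f_n\le B$.

*Near the centre.* Let $x=\mu_{m,n}+\xi$ with $|\xi|\le1$. Detailed balance holds pointwise on the countable orbit of $x$, so
$$\mathcal K_{\theta_n}^T(x,\{y\})\le p_n(y)/p_n(x).$$
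A point $y\in x+\theta_n\mathcal U_n$ contributes to $G_n(x)$ only if its nearest cluster is low. Since $\theta_n$ is not bad, $y$ is then at distance at least $r-1$ from that $\mu_{j,n}$, and hence from all $\mu_{j,n}$ with $j\in\mathcal C$. By (10), uniformly in $\xi$,
$$G_n(x)\le BN\omega(r-1)/\underline p+o(1)\le\delta/2+o(1).$$

*Near the offset.* Let $x=\mu_{m,n}+b_n+\xi$ with $|\xi|\le1$. Then $y=x+\theta_nv_n=\mu_{l,n}+\xi$. By (10) and the choice of $r$, we have $p_n(x)\le p_n(y)/2$ for large $n$. The chain moves from $x$ to $y$ with probability at least $\gamma$. At each later step it stays at $y$ with probability at least $\gamma/2$, by proposing the reverse move and rejecting it. Since $\bar f_n(y)=f^l$, we obtain $G_n(x)\ge\delta$.

A local limit of $G_n$ at $m$ is thus at most $\delta/2$ on the unit ball and at least $\delta$ on a ball around $b$. It is not constant, and this contradiction proves (i).

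### C.4 Necessity

Suppose $\Theta$ is not geometrically dense. For each $n\ge2$ there is $0<t_n\le n^{-2}$ such that no $\theta\in\Theta$ has $|1-\theta|\in[t_n,n^2t_n]$. Choose $v_n$ with $|v_n|=1/(nt_n)\ge n$. Then $d_{\rm BL}(Q,P_n)\to1$, and for every $\theta\in\Theta$ the number $|1-\theta||v_n|$ is below $1/n$ or above $n$.

Call a uniformly bounded sequence $F_n$ *flat* if $F_n$ and $F_n(v_n+\cdot)$ converge locally uniformly to constants. By (2) and dominated convergence, a flat sequence of likelihood ratios has $\mathbb D(F_nP_n,P_n)\to0$. The sequence $q/p_n$ is flat, with constants $2$ and $0$.

Take any $\theta_n\in\Theta$. Every subsequence has a further subsequence on which $|1-\theta_n||v_n|$ tends to $0$ or to $\infty$. Consider starting points within bounded distance of either mode. Since $\theta_n\ge1/2$, the jump away from the other mode is accepted with probability tending to zero. The jump towards the other mode is accepted with probability tending to one in the first case and to zero in the second. These limits are locally uniform.

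By (3), $\mathcal K_{\theta_n}$ therefore preserves flatness: it averages the two constants in the first case and keeps them in the second. Hence $\mathbb D(\mathcal K_{\theta_n}^TQ,P_n)\to0$. As $\theta_n$ was arbitrary, (ii) follows. ∎

## D Proof of Lemma 4.2

Put $V=SB(J+d/\lambda)$ and $\delta=\mathbb D(Q,P;\mathcal S)=\|\mathbb EZ_1\|^2$. Each $\mathcal KQ$ is at most $BP$, so $\mathbb E\|Z_1\|^2\le V$. With $\bar Z=n^{-1}\sum_iZ_i$,
$$\hat{\mathbb D}=\frac n{n-1}\|\bar Z\|^2-Y,\qquad Y=\frac1{n(n-1)}\sum_i\|Z_i\|^2. \tag{12}$$
We have $\mathbb EY\le2V/n$ and $\mathbb E\|\bar Z-\mathbb EZ_1\|^2\le V/n$.

Each bootstrap value is at most $n^{-2}\|\sum_i(W_i-1)Z_i\|^2$. Since ${\rm Cov}(W_i,W_j)=1_{i=j}-1/n$, this non-negative quantity has mean at most $V/n$. At least a fraction $\alpha$ of the bootstrap values are no smaller than $\tau$, so $\mathbb E\tau_+\le V/(\alpha n)$. The deterministic threshold is at most $2V/(\alpha n)$.

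If $\|\bar Z-\mathbb EZ_1\|^2\le\delta/4$, then $\|\bar Z\|^2\ge\delta/4$. If also $Y+\tau_+\le\delta/4$, the test rejects. By Markov's inequality, it fails to reject with probability at most
$$\frac{4V}{n\delta}\Big(1+2+\frac2\alpha\Big)\le\frac{20V}{\alpha n\delta}.$$

Under the null hypothesis, $\mathbb EZ_1=0$, so the first term in (12) has mean at most $S(J+d/\lambda)/(n-1)$. Markov's inequality gives the level of the deterministic threshold. ∎

## E Proof of Proposition 4.4

The two proposals are
$$x\mapsto2(x-\theta R)+2\theta R=2x,\qquad x\mapsto\tfrac12(x-2\theta R)+\theta R=x/2.$$
So the $P$-reversible kernel $\tilde{\mathcal K}_\theta=\tilde{\mathcal K}$ does not depend on $\theta$. The ratio $f=q/p\le2$ tends to $2$ near $R$ and to $0$ near $2R$. The case $T=0$ follows from (2).

At $x=R+\xi$ with $\xi$ fixed, doubling is accepted with probability $\min\{1,2p(2x)/p(x)\}\to1$, and halving with probability tending to zero. At $x=2R+\xi$ the roles are reversed. Thus $\tilde{\mathcal K}f\to1$ near both modes, and $\|\tilde{\mathcal K}f-1\|_{L^2(P)}\to0$.

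Now $\mathbb E_P\zeta_P=0$, $\mathbb E_P\|\zeta_P\|^2\le1+1/\lambda$, and $\tilde{\mathcal K}$ contracts $L^2(P)$. For all $T\ge1$, Cauchy–Schwarz gives
$$\mathbb D(\tilde{\mathcal K}^TQ,P)\le(1+1/\lambda)\,\|\tilde{\mathcal K}f-1\|_{L^2(P)}^2\to0.\qquad∎$$

## F Proof of Theorem 5.1

### F.1 Reduction to One Pair of Modes

Write $\mu_j$ and $D$ for the dilated quantities. Let $m$ maximise $\hat f(m)=w_m/\pi_m$, and put $F=\bar{\mathcal K}(q/p)$. For $l\ne m$, define
$$e_l=\frac{\mu_l-\mu_m}{|\mu_l-\mu_m|},\qquad a_0=\frac{|\mu_l-\mu_m|}D\in[1/\chi,1],\qquad L=\log\frac{\pi_m}{\pi_l},$$
$$\ell(a,t)=at-a^2/2-L,\qquad\bar\alpha_l(t)=\mathbb E_U\min\big\{1,\exp\ell(a_0e^{\Lambda U},t)\big\}.$$
Let $\gamma_l\ge\gamma$ be the probability that $v=\mu_l-\mu_m$. None of these quantities depends on $R$.

The offsets $(1-\theta)v$ are bounded as $R\to\infty$. From $\mu_m+\xi$, a proposal for which $\mu_m+v$ is not a mean is therefore accepted with probability tending to zero. For the other proposals, (5) gives the limiting acceptance ratio. Hence, pointwise and boundedly,
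$$F(\mu_m+\xi)\to\hat f(m)-\sum_{l\ne m}\gamma_l\,(\hat f(m)-\hat f(l))\,\bar\alpha_l(e_l\cdot\xi).$$

Take the test function $g(x)=\lambda\nabla_yk(x,y)|_{y=\mu_m}$. It equals $\beta(\xi)\,\xi$, where $\xi=x-\mu_m$ and $\beta(\xi)=(1+|\xi|^2/\lambda)^{-3/2}$. Its squared norm in $\mathcal H^d$ is $\lambda d$. With $p_j=\pi_j\varphi(\cdot-\mu_j)$, identity (1) gives
$$\sqrt{\lambda d\;\mathbb D(\bar{\mathcal K}Q,P)}\ \ge\ \sum_j\int F\,{\rm div}(p_jg).$$
The terms with $j\ne m$ tend to zero, because $g$ and ${\rm div}\,g$ are bounded and vanish as $|\xi|\to\infty$. In the term $j=m$ we pass to the limit, integrate by parts and use rotation invariance. The limit of the right-hand side is
$$\sum_{l\ne m}\gamma_l\,(\hat f(m)-\hat f(l))\;\pi_m\,\mathbb E\big[\beta(\xi)\,\xi_1\,\bar\alpha_l'(\xi_1)\big],\qquad\xi\sim\mathcal N(0,I_d). \tag{13}$$

**Lemma F.1.** *If $C_0$ is a sufficiently large absolute constant, then $\mathbb E[\beta(\xi)\,\xi_1\,\bar\alpha_l'(\xi_1)]\ge c\,e^{-L_+}/\Lambda^3$.*

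Assume the lemma for the moment. We have $\pi_me^{-L_+}=\min(\pi_m,\pi_l)\ge\pi_l/\kappa$. Every term of (13) is non-negative, and
$$\sum_l\pi_l(\hat f(m)-\hat f(l))=\hat f(m)-1\ge\sum_l\pi_l(\hat f(l)-1)_+=\tfrac12\|w-\pi\|_1.$$
So (13) is at least $c\gamma\|w-\pi\|_1/(2\kappa\Lambda^3)$. Since $\gamma\ge M^{-2}$, the theorem follows.

### F.2 Proof of Lemma F.1

Put $\omega(a)=(\log(a/a_0))_+$, $b=a_0e^\Lambda$ and $\psi(x)=e^x1_{x<0}$. The variable $a_0e^{\Lambda U}$ has density $2\omega(a)/(\Lambda^2a)$ on $(0,b)$. Hence
$$\bar\alpha_l'(t)=\frac2{\Lambda^2}\int_0^b\psi(\ell(a,t))\,\omega(a)\,da.$$
Let $\Psi(t)$ be the same integral taken over $(0,\infty)$, without the factor $2/\Lambda^2$.

*Reflection.* We have $\ell(a+2t,t)=\ell(a,-t)$. For $t>0$, discard the range $a<2t$ from $\Psi(t)$ and shift the variable. Since $\omega$ is non-decreasing,
$$\Psi(t)-\Psi(-t)\ge\int_0^\infty\psi(\ell(a,-t))\,\big(\omega(a+2t)-\omega(a)\big)\,da\ge0. \tag{14}$$

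*A lower bound.* Let $t\in[1,2]$, and let $a_1$ be the smallest $a\ge1$ with $at+a^2/2+L\ge0$. Then $a_1^2\le\max(1,2|L|)\le2\log\chi$. At $a_1$ this expression is at most $L_++5/2$. Over $(a_1,a_1+1/a_1]$ it increases by at most $7/2$. On that interval, therefore,
$$\psi(\ell(a,-t))\ge e^{-L_+-6},\qquad\omega(a+2t)-\omega(a)\ge\log(1+1/a_1)\ge\frac1{2a_1}.$$
So (14) is at least $e^{-L_+-6}/(4\log\chi)$.

The event $\{1\le\xi_1\le2,\ \sum_{i\ge2}\xi_i^2\le2d\}$ has probability at least $0.06$. On it $\beta\ge7^{-3/2}$, because $\lambda\ge d$. As $\beta$ is even in $\xi_1$, (14) gives
$$\mathbb E[\beta\,\xi_1\Psi(\xi_1)]=\mathbb E\big[\beta\,\xi_1(\Psi(\xi_1)-\Psi(-\xi_1))1_{\xi_1>0}\big]\ge\frac{c\,e^{-L_+}}{\log\chi}. \tag{15}$$

*Truncation.* We use $\beta\le1$, $\psi(x)\le e^{x/2}$ and $\omega(a)\le\chi a$, together with
$$\mathbb E\big[|\xi_1|e^{\ell(a,\xi_1)/2}\big]\le e^{-L/2}(1+a/2)e^{-a^2/8}.$$
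These bounds also show that the expectations above converge absolutely. Since $e^{-L/2}\le\chi e^{-L_+}$, the range $a>b$ contributes at most $C\chi^2e^{-L_+}e^{-b^2/16}$ in absolute value to (15).

Now $b\ge\chi^{C_0-1}$ and $\chi\ge e$. For a large absolute $C_0$, this contribution is at most half the lower bound in (15). Multiplying by $2/\Lambda^2$ and using $\log\chi\le\Lambda$ proves the lemma. ∎
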